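# Parity and Minimax Rates for Partial Tests in Compositional Fréchet Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial test of Song, Dubey, Müller and Petersen (2026) asks whether an added predictor changes a global Fréchet regression. We determine how well any test of this hypothesis can perform for compositional responses with the geodesic metric, when alternatives are measured by their Hellinger distance from the null. We assume bounded predictors, upper and lower density bounds, and a base model whose fitted values fill an open set. The answer depends on the parity of the number of parts. With an odd number of parts, no test has worst-case power above its level at any sample size, even at a fixed distance from the null. With an even number $D\ge4$ of parts, the minimax separation rate is $n^{-1/D}$, without any smoothness assumption. We also obtain the exact rates under Hölder smoothness of every order. One continuous base predictor already rules out the Euclidean rate $n^{-1/2}$. The existing test has no asymptotic power beyond its level against some smooth alternatives whose distance from the null decays only logarithmically. All lower bounds use a randomized binary predictor and satisfy the regularity conditions of the existing test.

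## 1 Introduction

Global Fréchet regression (Petersen and Müller, 2019) relates a response in a metric space to Euclidean predictors through weighted Fréchet means. Compositions are a standard example. After a square root transformation they lie in the positive orthant of a sphere, where distance is measured along geodesics.

Once a model has been fitted, one wants to know whether a further predictor changes it. Tests for this purpose exist for distributional responses (Petersen et al., 2021) and covariance matrices (Xu and Li, 2025). Song et al. (2026), henceforth SDMP, gave a test for general metric spaces and applied it to compositions. They proved consistency when the gain in the Fréchet objective is of larger order than $n^{-1/2}$. They also noted the loss of efficiency relative to the $F$-test and proposed seeking more efficient tests on smooth manifolds. Cai et al. (2026) have since developed multiplier tests for hypotheses about the unrestricted conditional Fréchet mean, which is a different target.

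We study how much efficiency can be recovered for the partial null hypothesis of SDMP on the orthant of $\mathbb S^q$, which represents compositions with $q+1$ parts. For Euclidean responses this hypothesis imposes $q$ moment restrictions. On the sphere, when the base fit fills an open set, it imposes infinitely many. For even $q$ there is a restriction for every continuous function of the response. For odd $q$ there is one for every solution of an elliptic equation. Under density bounds, we prove matching lower and upper bounds for the resulting Hellinger separation rates. For example, without smoothness, uniformly consistent testing is impossible for three parts, while the optimal rate for four parts is $n^{-1/4}$.

Several ingredients have precedents. Lyons (2020) showed that expected unsquared distances determine a law on an open hemisphere, in every dimension, and Balov (2008) studied the rank of spherical distance kernels. On $\mathbb S^3$, the Green kernel used below appears in Dello Schiavo et al. (2020, (6.18)). Konen (2025) found a related distinction between odd and even dimensions for Euclidean geometric ranks. The restriction that arises for even $q$ is familiar from sliced inverse regression (Cook, 2004). Random sign mixtures and quadratic statistics are standard tools of minimax testing (Ingster and Suslina, 2003). The main work here is to bound the distance to the entire composite null and, for odd $q$, to determine how many restrictions matter at each resolution.

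Section 2 gives the setting and Section 3 the results. Section 4 relates them to the examples of SDMP, and Section 5 discusses their scope. All proofs are in the Supplement.

## 2 Preliminaries

Fix $q\ge2$ and let
$$\Omega=\{y\in\mathbb S^q: y_1,\dots,y_{q+1}\ge0\},\qquad d(\omega,y)=\arccos(\omega^\top y).$$
Let $\lambda$ be the uniform probability on $\Omega$. The inner product and norm of $L^2(\lambda)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Put $\iota=0$ for even $q$ and $\iota=1$ for odd $q$.

The predictor $X=(X_1,X_2)$ consists of base predictors $X_1\in[-1,1]^{p_1}$ and one added predictor $X_2\in[-1,1]$. A *law* is a distribution $P$ of $(X,Y)$, with $Y\in\Omega$, for which $\Sigma=\operatorname{var}(X)$ is nonsingular. We observe $n$ independent copies of $(X,Y)$, and tests may be randomized.

With $\mu=E(X)$, the full objective is
$$M(\omega,x)=E\big[\{1+(X-\mu)^\top\Sigma^{-1}(x-\mu)\}\,d^2(\omega,Y)\big].$$
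The base objective $M^{(0)}(\omega,x_1)$ is defined in the same way from $X_1$. Their minimizers over $\Omega$ are $m_\oplus(x)$ and $m^{(0)}_\oplus(x_1)$. The partial null hypothesis is
$$H_0^P:\quad m_\oplus(X)=m_\oplus^{(0)}(X_1)\quad\text{almost surely}.$$
If minimizers are not unique, this means equality of the two sets of minimizers. We measure departures from the null by
$$\delta(P)=\inf\{d_H(P,P'):P'\text{ is a law satisfying }H_0^P\},\qquad d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2 .$$
This distance is not tied to any test statistic.

Let $Z=z(X)$ be the residual from the population least squares regression of $X_2$ on $(1,X_1)$, and let $\sigma^2=E(Z^2)$. Block inversion of $\Sigma$ gives
$$M(\omega,x)=M^{(0)}(\omega,x_1)+\sigma^{-2}z(x)G(\omega),\qquad G(\omega)=E\{Zd^2(\omega,Y)\}.\tag{1}$$

The SDMP test is based on
$$D_{2|1}(P)=E\{M(m_\oplus^{(0)}(X_1),X)-M(m_\oplus(X),X)\}.$$
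Write $M_n$, $M_n^{(0)}$, $\hat m_\oplus$ and $\hat m_\oplus^{(0)}$ for the sample objectives and their minimizers. Let $a_i$ and $b_i$ be the values of $M_n(\cdot,X_i)$ at the base and full fits for observation $i$, and put
$$\hat D_n=\frac1n\sum_i(a_i-b_i),\qquad\hat\sigma_P^2=\frac1{2n}\sum_i(a_i^2+b_i^2).$$
With the Gaussian multipliers that SDMP implement, the test draws $K$ scores that are conditionally independent and $N(n^{1/2}\hat D_n/\hat\sigma_P,1)$ given the data. It then applies the Cauchy combination rule to their two-sided $p$-values.

We call a family of laws *regular* if conditions (G1)–(G4) and (P1)–(P5) of SDMP hold uniformly over it. These conditions require existence of minimizers, a fourth moment, total boundedness, well-separated minima, a local bracketing entropy bound, and quadratic growth of the objectives.

## 3 Inference

### 3.1 The restrictions imposed by the partial null

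Fix $A\ge3$ and $\beta\ge0$. The chart $y\mapsto(y_1,\dots,y_q)/\sum_{i=1}^{q+1}y_i$ identifies $\Omega$ with a simplex $S$. In this chart, $\|g\|_{C^\beta}$ is the Hölder norm, with derivatives up to order $\lceil\beta\rceil-1$. For $\beta=0$ it is the supremum norm, and continuity is not required. We use the following assumptions.

**(A1)** $\Sigma\succeq A^{-1}I$, $\;P\ge A^{-1}P_X\otimes\lambda\;$ and $\;P_Y\le A\lambda$.

Under (A1), the function
$$g_P(y)=E(Z\mid Y=y)\,\frac{dP_Y}{d\lambda}(y)$$
and the function $z$ are bounded by constants depending only on $A$ and $p_1$.

**(A2)** If $\beta>0$, then $\|g_P\|_{C^\beta}\le A$. If $\beta=0$, nothing is assumed.

**(A3)** Almost surely, $E(Z^2\mid X_1)>0$ and $m_\oplus^{(0)}(X_1)$ is unique. The support of $m_\oplus^{(0)}(X_1)$ has nonempty interior in $\mathbb S^q$.

Let $\mathcal P_\beta$ be the class of laws satisfying (A1)–(A3).

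**Remark 1.** The support condition holds if $m_\oplus^{(0)}$ is continuously differentiable with rank $q$ near an interior point of the support of $X_1$. Such a rank requires $p_1\ge q$.

Let $\Delta$ be the Laplace–Beltrami operator of $\mathbb S^q$. For odd $q=2k+1$, define
$$\mathcal L=\prod_{j=0}^{k}\{\Delta-4j(k-j)\}.$$
Thus $\mathcal L=\Delta^2$ for four parts and $\mathcal L=\Delta^2(\Delta-4)$ for six parts. Set
$$\mathcal H=\begin{cases}C(\Omega),&q\text{ even},\\ \{h|_\Omega: h\text{ is smooth and }\mathcal Lh=0\text{ near }\Omega\},&q\text{ odd}.\end{cases}$$

**Lemma 1.** *Let $\nu$ be a finite signed measure on $\Omega$ with total mass zero, and let $G_\nu(\omega)=\int d^2(\omega,y)\,d\nu(y)$. If $G_\nu$ is constant on a nonempty open subset of $\Omega$, then $\int h\,d\nu=0$ for all $h\in\mathcal H$. Conversely, these equations imply that $G_\nu$ is constant on $\Omega$.*

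**Proposition 1.** *If $E\{Zh(Y)\}=0$ for all $h\in\mathcal H$, then $H_0^P$ holds. Under (A3), the converse holds too.*

For even $q$ and under (A3), the partial null is therefore $E(Z\mid Y)=0$. If in addition $X_2$ is a binary treatment independent of $X_1$, the null states that $Y$ has the same distribution in both treatment groups.

### 3.2 Minimax rates

Define
$$r_n=\begin{cases}n^{-2\beta/(4\beta+q)},&q\text{ even},\\ n^{-(2\beta+1)/(4\beta+q+1)},&q\text{ odd}.\end{cases}$$
A test has level $\alpha$ on a class if it rejects with probability at most $\alpha$ under every null law in that class.

**Theorem 1.** *Let $p_1\ge q\ge2$ and $\alpha,\gamma\in(0,1)$. There are constants $c,C>0$, depending only on $(q,p_1,A,\beta,\alpha,\gamma)$, such that the following hold for all large $n$.*

*(i) Every test of level $\alpha$ on $\mathcal P_\beta$ has power at most $\alpha+\gamma$ at some $P\in\mathcal P_\beta$ with $\delta(P)\ge cr_n$.*

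*(ii) Some test of level $\alpha$ on $\mathcal P_\beta$ has power at least $1-\gamma$ at every $P\in\mathcal P_\beta$ with $\delta(P)\ge Cr_n$.*

*Part (i) remains true on a regular subfamily in which $Y$ is uniform and $X_2$ is a fair random sign independent of $X_1$.*

The contrast is strongest when no smoothness is assumed.

**Corollary 1.** *Let $p_1\ge q\ge2$.*

*(i) If the number of parts $q+1$ is odd, there is $c>0$ such that, for every $n$, every test of level $\alpha$ on $\mathcal P_0$ has infimum power at most $\alpha$ over $\{P\in\mathcal P_0:\delta(P)\ge c\}$.*

*(ii) If $q+1$ is even, the minimax separation rate on $\mathcal P_0$ is $n^{-1/(q+1)}$.*

The test in Theorem 1(ii) splits the sample. The first half gives the least squares estimate $\hat z$ of $z$. On the remaining $n_2$ observations, compute
$$U_n=\frac1{n_2(n_2-1)}\sum_{i\ne i'}\hat z(X_i)\hat z(X_{i'})\sum_{j=1}^N\phi_j(Y_i)\phi_j(Y_{i'}),\tag{2}$$
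and reject when $U_n$ exceeds a sufficiently large multiple of $r_n^2$. The $\phi_j$ form an orthonormal basis of a space constructed in Lemma S.2.

**Remark 2.** The two exponents have a simple explanation. At resolution $1/L$ there are about $L^q$ restrictions for even $q$, and the unresolved signal has size $L^{-\beta}$. For odd $q$, elliptic regularity leaves only about $L^{q-1}$ restrictions. The unresolved signal then sits in a boundary layer of volume $1/L$ and has size $L^{-\beta-1/2}$. This tends to zero even when $\beta=0$.

For a convex body with the Euclidean metric, $G$ is affine and the affine functions play the role of $\mathcal H$. The same upper bound argument then has $N=q+1$ and gives the rate $n^{-1/2}$. On the sphere this rate fails however few base predictors there are.

**Theorem 2.** *Let $q\ge2$ and $p_1\ge1$. There is a regular family $\mathcal Q$ satisfying (A1) and (A2), with $X_2$ a fair random sign independent of $X_1$, such that for every $C_*>0$ and all tests $\psi_n$ of level $\alpha$ on $\mathcal Q$,*
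$$\limsup_{n\to\infty}\ \inf\{E_P\psi_n:P\in\mathcal Q,\ \delta(P)\ge C_*n^{-1/2}\}\le\alpha.$$

### 3.3 The multiplier test

The gain $D_{2|1}$ depends on $g_P$ through an analytic integral kernel. It can therefore be extremely small at laws that the test (2) detects.

**Theorem 3.** *Let $p_1\ge q\ge2$ and $b\ge1$. There are $c>0$ and a regular sequence $P_n\in\mathcal P_\beta$ such that, for all large $n$,*
$$\delta(P_n)\ge c(\log n)^{-q(\beta+\iota/2)/(q-\iota)},\qquad D_{2|1}(P_n)\le n^{-b}.$$
*Under $P_n$, the rejection probability of the SDMP test with Gaussian multipliers, fixed $K$ and nominal level $\alpha$ tends to $\alpha$.*

This is consistent with Theorem 4 of SDMP, which concerns alternatives with $n^{1/2}D_{2|1}\to\infty$. Whenever $\beta>0$ or $q$ is odd, however, $r_n$ decays polynomially, so Theorem 1(ii) applies to $P_n$. Improving the SDMP guarantee to any fixed polynomial threshold for $D_{2|1}$ would still leave out detectable alternatives at logarithmic distance from the null.

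## 4 Illustrations

In the compositional simulation of SDMP, the added predictor affects the noise level, yet the partial test keeps its size. Proposition 1 explains why the null holds there. The predictor $X_2$ is uniform on $[0,1]$, is independent of $X_1$, and enters the response distribution only through $(2X_2-1)^2$. Symmetry gives $E(Z\mid Y)=0$. This insensitivity to dispersion is not general. Under (A3) with three parts, a randomized binary treatment that changes the distribution of $Y$ in any way violates $H_0^P$, whether or not it moves the conditional Fréchet mean.

The energy application of SDMP has three parts, and each partial test has three base predictors. Thus $q=2$ and $p_1=3$, which are dimensions covered by Corollary 1(i). Splitting one energy category would give $q=p_1=3$, the dimensions of Corollary 1(ii). We have not checked (A1) or (A3) for these data, and (A3) needs enough continuous base predictors.

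## 5 Discussion

For compositional responses, the partial null of global Fréchet regression is a nonparametric hypothesis. Under (A1)–(A3), Theorem 1 gives the best possible separation rate, and Theorem 3 shows how far the existing test is from that rate.

These results concern Hellinger separation and do not give the minimax threshold for $D_{2|1}$. Like the hypothesis of SDMP, they do not require the global fit to equal the conditional Fréchet mean. The test (2) uses $A$ and $\beta$ and has a conservative critical value, so adaptation and practical calibration remain to be studied. For $1\le p_1<q$, Theorem 2 excludes the parametric rate, but we have not determined the exact rate.

## Supplement

Positive constants $c,C$ may change from line to line. They do not depend on $n$, on the resolution $L$, or on the law within the class under discussion.

### S.1 Proofs of Lemma 1 and Proposition 1

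**Proof of Lemma 1.** The function $\arccos^2$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$. Hence $G_\nu$ is real analytic on
$$U=\mathbb S^q\setminus(-\Omega)=\bigcup_i\{\omega:\omega_i>0\},$$
which is connected. If $G_\nu$ is constant on an open subset of $\Omega$, it is constant on $U$.

For functions of $\theta=d(\omega,y)\in(0,\pi)$, the Laplacian in either variable is $\Delta f=f''+(q-1)\cot\theta\,f'$. Put $u_a=\cos\theta/\sin^a\theta$. Differentiation gives
$$\Delta\theta=(q-1)u_1,\qquad \Delta u_a=a(a+2-q)u_{a+2}+(a-1)(q-a)u_a.\tag{3}$$

*Even $q$.* The set $V=U\cap(-U)$ is open and nonempty. For $\omega\in V$ we have $\sup_{y\in\Omega}|\omega^\top y|<1$. Since $d(-\omega,y)=\pi-\theta$ and $\nu(\Omega)=0$,
$$0=G_\nu(\omega)-G_\nu(-\omega)=2\pi\int\theta\,d\nu,\qquad\omega\in V.$$
Apply $\Delta$ repeatedly. For odd $a\ge1$ the coefficient $a(a+2-q)$ is nonzero, so (3) gives $\int u_{2j+1}\,d\nu=0$ on $V$ for every $j\ge0$.

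With $t=\omega^\top y$, we have $u_{2j+1}=t(1-t^2)^{-1/2}(1-t^2)^{-j}$. On compact subintervals of $(-1,1)$, polynomials in $(1-t^2)^{-1}$ uniformly approximate $t^{2l}(1-t^2)^{1/2}$. Therefore
$$\int(\omega^\top y)^{2l+1}\,d\nu(y)=0,\qquad \omega\in V,\ l\ge0.$$
These homogeneous polynomials in $\omega$ vanish on an open cone, so all moments of $\nu$ of odd degree vanish. Thus $(\sum_iy_i)\,d\nu(y)$ annihilates the even polynomials. They are dense in $C(\Omega)$ by the Stone–Weierstrass theorem. Since $\sum_iy_i>0$ on $\Omega$, we get $\nu=0$.

*Odd $q=2k+1$.* Equation (3) becomes
$$\{\Delta-4j(k-j)\}u_{2j+1}=2(2j+1)(j+1-k)u_{2j+3}.\tag{4}$$
The right side vanishes for $j=k-1$. Hence $\mathcal B=\prod_{j=0}^{k-1}\{\Delta-4j(k-j)\}$ annihilates $u_1$, and $\mathcal L=\mathcal B\Delta$.

If $f$ is a polynomial in $\cot\theta$, so are $\Delta f$ and $\Delta(\theta f)-\theta\Delta f$. Since $\Delta\theta^2=2+2(q-1)\theta u_1$, it follows that $\mathcal L\theta^2$ is a polynomial in $\cot\theta$. Squared distance is smooth at $\theta=0$, so this polynomial is bounded as $\theta\to0$ and must be a constant. Thus
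$$\mathcal L\,d^2(\cdot,y)=c_q\quad\text{on }\mathbb S^q\setminus\{-y\}.\tag{5}$$

The distribution $T=\mathcal Ld^2(\cdot,y)-c_q$ is supported at $-y$. Let $\phi$ be smooth with $\phi(-y)=0$, and let $\chi_\varepsilon$ be a smooth cutoff at scale $\varepsilon$ around $-y$. On its support, $d^2(\cdot,y)-\pi^2=O(\varepsilon)$. Also $\mathcal L(\chi_\varepsilon\phi)=O(\varepsilon^{-q})$, because $\mathcal L$ has order $q+1$. Therefore
$$T(\phi)=\int\{d^2(\cdot,y)-\pi^2\}\mathcal L(\chi_\varepsilon\phi)-c_q\int\chi_\varepsilon\phi=O(\varepsilon).$$
So $T$ is a point mass at $-y$. Its weight $c_q'$ is independent of $y$ by rotational symmetry. It is nonzero, since otherwise elliptic regularity would make $d^2(\cdot,y)$ smooth at $-y$.

Given $h\in\mathcal H$, extend it smoothly to $\mathbb S^q$ without changing it near $\Omega$, and put $\phi(\omega)=h(-\omega)$. Then
$$\int d^2(\omega,y)\mathcal L\phi(\omega)\,d\omega=c_q\int\phi+c_q'h(y).$$
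Integrating against $\nu$ gives $c_q'\int h\,d\nu=\int G_\nu\,\mathcal L\phi$. The right side vanishes, because $\mathcal L\phi$ is supported in $U$ and has integral zero.

For the converse, $d^2(\omega,\cdot)-d^2(\omega',\cdot)$ belongs to $\mathcal H$ for all $\omega,\omega'\in\Omega$. This is immediate for even $q$ and follows from (5) for odd $q$. ∎

**Proof of Proposition 1.** Take $\nu(B)=E\{Z1(Y\in B)\}$, so that $G_\nu=G$. The moment equations make $G$ constant on $\Omega$, and (1) gives $H_0^P$.

Conversely, assume $H_0^P$ and (A3). Almost surely on the event that $m_\oplus^{(0)}(X_1)$ is interior, both objectives have zero gradient there. By (1), $Z\nabla G(m_\oplus^{(0)}(X_1))=0$ on this event. Multiplying by $Z$ and conditioning on $X_1$ removes the factor $Z$. By continuity, $\nabla G$ vanishes on the interior of the support of $m_\oplus^{(0)}(X_1)$. Now apply Lemma 1. ∎

### S.2 The upper bound

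Let $\Pi$ be the orthogonal projection of $L^2(\lambda)$ onto the closure $\overline{\mathcal H}$.

**Lemma S.1.** *Under (A1), $\delta(P)\le C\|\Pi g_P\|$.*

**Proof.** Put $u=\Pi g_P$, $Q=P_X\otimes\lambda$ and $B=\sup|z|/\sigma^2\le C$. Since $1\in\mathcal H$, we have $\int u\,d\lambda=E(Z)=0$. Define
$$\xi(x,y)=-\sigma^{-2}z(x)u(y)+B|u(y)|\,1\{B|u(y)|>1/A\}.$$
Then $\xi\ge-1/A$, so $\tilde P=P+\xi Q$ is a nonnegative measure. Its $X$-marginal is $wP_X$ for a constant $w\ge1$. The law $P'=\tilde P/w$ thus has the same residual function $z$ as $P$. For $h\in\mathcal H$,
$$\int z(x)h(y)\,d\tilde P=\langle g_P-u,h\rangle=0,$$
so $P'$ satisfies $H_0^P$ by Proposition 1.

Since $Q\le AP$ and $|\xi|\le2B|u|$,
$$d_H^2(P,\tilde P)\le\int\Big(\xi\frac{dQ}{dP}\Big)^2dP\le4AB^2\|u\|^2.$$
Finally, $d_H(\tilde P,P')=\sqrt w-1\le d_H(P,\tilde P)$. ∎

**Lemma S.2.** *For each $L=2^J$ there is a subspace of $\overline{\mathcal H}$, of dimension at most $CL^{q-\iota}$, whose orthogonal projection $\Pi_L$ satisfies*
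$$\|(\Pi-\Pi_L)g\|\le C\|g\|_{C^\beta}L^{-\beta-\iota/2}\quad\text{for all }g.$$

**Proof.** Work in the simplex $S$, where $\lambda$ has a smooth positive Lebesgue density $\rho$. Fix an integer $m>2\beta+1$. We will partition $S$ into at most $CL^{q-\iota}$ cells. The subspace is spanned by the functions $\Pi(1_Ep/\rho)$, where $E$ is a cell and $p$ is a polynomial of degree below $m$.

Let $h\in\overline{\mathcal H}$ be a unit vector orthogonal to this subspace. Then $\int_Ehp=0$ for all such $E$ and $p$, with integrals taken in Lebesgue measure. It suffices to bound $\int_Shg\rho$ when $\|g\|_{C^\beta}\le1$. On a convex subset of $S$ of diameter $t$, Taylor's theorem approximates $g\rho$ within $Ct^\beta$ by a polynomial of degree below $m$. For $\beta=0$, use the zero polynomial.

For even $q$, intersect $S$ with the dyadic cubes of side $1/L$. This gives $|\int hg\rho|\le CL^{-\beta}\int|h|\le CL^{-\beta}$.

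For odd $q$, use a truncated Whitney decomposition. Take the maximal dyadic cubes $Q$ of side at least $1/L$ whose concentric triples $3Q$ lie in the interior of $S$. By maximality, those of side $2^{-j}$ lie within $C2^{-j}$ of the boundary, so there are at most $C2^{j(q-1)}$ of them. Divide each into $k_j^q$ equal cells, where $k_j=\lceil2^{(J-j)/2}\rceil$. The rest of $S$ lies within $C/L$ of the boundary, and we partition it by the dyadic cubes of side $1/L$. Since $q\ge3$, the number of cells is at most
$$CL^{q-1}+C\sum_{j\le J}2^{j(q-1)}2^{(J-j)q/2}\le CL^{q-1}.$$

The boundary cells have total volume at most $C/L$. By Taylor approximation and the Cauchy–Schwarz inequality, they contribute at most $CL^{-\beta-1/2}$.

As an $L^2$ limit of solutions, $h$ solves $\mathcal Lh=0$ in the interior of $S$. The interior estimate for elliptic equations with smooth coefficients (Agmon, 1965) gives, for a Whitney cube of side $2^{-j}$,
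$$\|\nabla^mh\|_{L^2(Q)}\le C2^{jm}\|h\|_{L^2(3Q)}.$$
The constant is uniform because rescaling $Q$ to unit size preserves ellipticity and the bounds on the coefficients and their derivatives. On a cube of side $t$, a function orthogonal to the polynomials of degree below $m$ satisfies the Poincaré inequality $\|h\|_{L^2}\le Ct^m\|\nabla^mh\|_{L^2}$. Applying it to the cells of $Q$ yields
$$\|h\|_{L^2(Q)}\le Ck_j^{-m}\|h\|_{L^2(3Q)}.$$

Subtracting a Taylor polynomial of $g\rho$ on $Q$, we obtain
$$\Big|\int_Qhg\rho\Big|\le C2^{-j\beta}|Q|^{1/2}k_j^{-m}\|h\|_{L^2(3Q)}.$$
At level $j$, the cubes have total volume at most $C2^{-j}$ and their triples have bounded overlap. All Whitney cubes together therefore contribute at most
$$C\sum_{j\le J}2^{-j(\beta+1/2)}2^{-(J-j)m/2}\le CL^{-\beta-1/2}.\qquad∎$$

**Proof of Theorem 1(ii).** Choose $L=2^J\asymp n^{2/(4\beta+q+\iota)}$, and let $\phi=(\phi_1,\dots,\phi_N)^\top$ be an orthonormal basis of the space in Lemma S.2. Then
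$$L^{-\beta-\iota/2}\asymp r_n,\qquad \sqrt N/n\le Cr_n^2,\qquad n^{-1/2}\le r_n.$$
Put $\eta=\min(\alpha,\gamma)$. The predictors are bounded and $\Sigma\succeq I/A$. By Chebyshev's inequality for their sample moments, $\sup|\hat z-z|\le Cn^{-1/2}$ with probability at least $1-\eta/2$. Condition on a first half-sample for which this holds.

Let $W=\hat z(X)\phi(Y)$ and $\vartheta=E(W)$. Since $P_Y\le A\lambda$,
$$\Gamma:=E(WW^\top)\preceq CI,\qquad\big|\,|\vartheta|-\|\Pi_Lg_P\|\,\big|\le Cn^{-1/2}.$$
The statistic (2) has mean $|\vartheta|^2$, and the variance formula for $U$-statistics gives
$$\operatorname{var}(U_n)\le\frac{4\vartheta^\top\Gamma\vartheta}{n_2}+\frac{2\operatorname{tr}(\Gamma^2)}{n_2(n_2-1)}\le C\Big(\frac{|\vartheta|^2}n+\frac N{n^2}\Big).$$
So there is $C_0$ such that, with overall probability at least $1-\eta$,
$$\tfrac14\|\Pi_Lg_P\|^2-C_0r_n^2\le U_n\le3\|\Pi_Lg_P\|^2+C_0r_n^2.$$
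Reject when $U_n>C_0r_n^2$. Under the null, Proposition 1 gives $\Pi_Lg_P=0$, which proves the level. Lemmas S.1 and S.2 give $\|\Pi_Lg_P\|\ge c\delta(P)-Cr_n$, which proves the power statement. ∎

### S.3 A regular family of randomized experiments

Let $o=(q+1)^{-1/2}(1,\dots,1)^\top$ and $r=\min(p_1,q)$. Let $\Xi$ be a $(q+1)\times p_1$ matrix whose first $r$ columns are orthonormal and orthogonal to $o$, and whose other columns are zero. Put $v(y)=\Xi^\top y/(4\sqrt q)$. Then $\int v\,d\lambda=0$, and $|x_1^\top v(y)|\le1/4$ on the predictor cube.

Call $g$ *admissible* if it is smooth, $|g|\le1/4$, and $g$ is orthogonal to $1,y_1,\dots,y_{q+1}$. Let $P_g$ have density
$$\{1+x_1^\top v(y)\}\{1+x_2g(y)\}$$
with respect to the uniform probability on $[-1,1]^{p_1}\times\{-1,1\}\times\Omega$.

Under $P_g$, both $X_1$ and $Y$ are uniform, and $X_2$ is a fair sign independent of $X_1$. Hence $Z=X_2$, $g_{P_g}=g$, and (A1) holds. The full objective is
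$$M(\omega,x)=\int\{1+x_1^\top v(y)+x_2g(y)\}\,d^2(\omega,y)\,d\lambda(y).\tag{6}$$
The base objective is obtained by setting $x_2=0$ and does not depend on $g$. The law $P_0$, with $g=0$, satisfies $H_0^P$.

In the next lemma, primes denote quantities computed under $P'$, and $\varepsilon=d_H(P_g,P')$.

**Lemma S.3.** *The laws $P_g$ form a regular family. Their base fit has rank $r$ at $0$, and (A3) holds if $p_1\ge q$. There is $\varepsilon_0>0$ such that, for every admissible $g$ and every law $P'$ with $\varepsilon\le\varepsilon_0$, the following hold.*

*(a) The base fit under $P'$ is unique and is uniformly within $C\varepsilon$ of $m_\oplus^{(0)}$.*

*(b) If $P'$ satisfies $H_0^P$, then $\nabla G'$ vanishes at every value of its base fit. If also $p_1\ge q$, then $E_{P'}\{z'(X)h(Y)\}=0$ for all $h\in\mathcal H$.*

*(c) Every bounded $h$ with $E_{P'}\{z'(X)h(Y)\}=0$ satisfies*
$$|\langle g,h\rangle|\le C(\varepsilon\|h\|+\varepsilon^2\|h\|_\infty).$$

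**Proof.** The weight in (6) lies in $[1/2,3/2]$. With $\theta=d(\omega,y)\le\pi/2$,
$$\nabla_\omega d^2(\omega,y)=-\frac{2\theta}{\sin\theta}(y-\omega\cos\theta).\tag{7}$$
The Hessian has eigenvalues $2$ and $2\theta\cot\theta$, both in $[2\omega^\top y,2]$. Put $\bar y=\int y_1\,d\lambda>0$. Since $\sum_i\omega_i\ge1$, the Hessian of (6) lies between $\bar yI$ and $3I$ on the geodesically convex set $\Omega$. Where $\omega_i=0$, its derivative in the $i$th coordinate direction is at most $-\bar y$. Both objectives therefore have unique interior minimizers and uniform two-sided quadratic growth on $\Omega$.

This gives the separation and curvature conditions of SDMP. Compactness gives existence, moments and total boundedness. Their function classes are uniformly Lipschitz in a bounded finite-dimensional parameter. The entropy integral at radius $t$ is thus $O(\sqrt{\log(1/t)})$, which is $O(t^{-\eta})$ for every $\eta>0$, as required.

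By symmetry, $m_\oplus^{(0)}(0)=o$. By (7), the derivative in $x_1$ of $\nabla_\omega M^{(0)}$ at $(o,0)$ is
$$-\frac1{2\sqrt q}\Big\{\int\frac{\theta}{\sin\theta}\,y_\perp y_\perp^\top\,d\lambda\Big\}\Xi,\qquad y_\perp=y-(o^\top y)o,$$
which has rank $r$. By the implicit function theorem, the base fit is real analytic with rank $r$ at $0$. This gives (A3) when $r=q$.

For bounded $f$ and densities $p,p'$ of $P_g,P'$, the identity $p-p'=2\sqrt p(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2$ gives
$$\Big|\int f\,d(P_g-P')\Big|\le2\varepsilon\|f\|_{L^2(P_g)}+\varepsilon^2\|f\|_\infty.\tag{8}$$
For small $\varepsilon_0$, it follows that $\sup_x|z'(x)-x_2|\le C\varepsilon$. It also follows that the objectives under $P'$ are within $C\varepsilon$ of those under $P_g$ in $C^2$, jointly in $(\omega,x)$. Strong convexity, interiority, analyticity of the base fit and its rank at $0$ therefore persist, and (a) follows from strong convexity.

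For (b), the event $\{z'(X)\nabla G'(m_\oplus^{(0)\prime}(X_1))=0\}$ has $P'$-probability one by (1). It has positive $P_g$-probability, because $P_g$ and $P'$ are not mutually singular. Under $P_g$, $z'(X)\ne0$ and $X_1$ is uniform. The analytic function $\nabla G'\circ m_\oplus^{(0)\prime}$ thus vanishes on a set of positive Lebesgue measure, and hence on the whole cube. If $r=q$, then $\nabla G'$ vanishes on an open set, and Lemma 1 applies.

For (c), apply (8) to $f=z'(x)h(y)$. Use $E_{P_g}\{X_2h(Y)\}=\langle g,h\rangle$ and $|z'-x_2|\le C\varepsilon$. ∎

### S.4 Alternatives far from the entire null

**Lemma S.4.** *Let $p_1\ge q$. There are $a_0,c>0$ with the following property. For every large $L$ there are $N\asymp L^{q-\iota}$ functions $f_j$ with disjoint supports and $\|f_j\|^2\le CL^{-q}$ such that, for $0<a\le a_0$ and $e\in[-1,1]^N$, the function*
$$g_e=aL^{-\beta}\sum_je_jf_j$$
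*is admissible and $P_{g_e}\in\mathcal P_\beta$. If at least half of the $e_j$ equal $\pm1$, then $\delta(P_{g_e})\ge caL^{-\beta-\iota/2}$.*

**Proof.** We choose below $N$ disjoint closed balls $B_j$ of radius $1/L$ in the chamber $\{y\in\Omega:y_1>\dots>y_{q+1}>0\}$. Let $\varphi_j$ be a fixed smooth radial bump rescaled to $B_j$, with values in $[0,1]$ and equal to one on the concentric ball of half the radius. Define
$$f_j=\sum_{\varpi}\operatorname{sgn}(\varpi)\,\varphi_j\circ\varpi,$$
where $\varpi$ ranges over the permutations of the coordinates.

Each of $1,y_1,\dots,y_{q+1}$ is invariant under some transposition, because $q+1\ge3$. Each is therefore orthogonal to the alternating function $f_j$. All the permuted balls are disjoint, so $\|\sum_je_jf_j\|_{C^\beta}\le CL^\beta$. This proves admissibility and (A2) for small $a_0$.

Put $\kappa=aL^{-\beta}\le1$. It suffices to find $h\in\mathcal H$ with
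$$\|h\|_\infty\le C,\qquad\|h\|\le CL^{-\iota/2},\qquad\langle g_e,h\rangle\ge c\kappa L^{-\iota}.\tag{9}$$
Indeed, by Lemma S.3, any null law at distance $\varepsilon\le\varepsilon_0$ from $P_{g_e}$ then satisfies $c\kappa L^{-\iota}\le C(\varepsilon L^{-\iota/2}+\varepsilon^2)$. This forces $\varepsilon\ge c\kappa L^{-\iota/2}$. Null laws at distance above $\varepsilon_0$ satisfy the same bound after decreasing $c$.

*Even $q$.* Take any packing with $N\asymp L^q$. The function $h=g_e/\kappa$ satisfies (9).

*Odd $q$.* Fix a closed $(q-1)$-dimensional ball $F$ in $\{y\in\Omega:y_1>\dots>y_q>y_{q+1}=0\}$. Let $b_1,\dots,b_N$ be a maximal $R/L$-separated subset of $F$, where the constant $R\ge22$ is chosen below. Then $N\asymp L^{q-1}$. With $\mathbf n=(0,\dots,0,1)^\top$, put
$$\zeta_j(t)=b_j\cos t+\mathbf n\sin t.$$
Center $B_j$ at $\zeta_j(2/L)$, and place a pole $\omega_j=\zeta_j(-8/L)$ outside $\Omega$. Define
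$$h_j(y)=L^{-q}\,\frac{\partial^2}{\partial t^2}\,u_{q-2}\big(d(\zeta_j(t),y)\big)\Big|_{t=-8/L}.$$
By the last case of (4), one factor of $\mathcal L$ annihilates $u_{q-2}$. Since $\pm\omega_j\notin\Omega$, we have $h_j\in\mathcal H$.

Write $\theta_j=d(\omega_j,y)$ and $\tau_j=\zeta_j'(-8/L)^\top y/\sin\theta_j\in[-1,1]$. Differentiation gives
$$h_j=\frac{\cos\theta_j}{(L\sin\theta_j)^q}\Big[\{1+(q-3)\cos^2\theta_j\}(q\tau_j^2-1)+2(q-3)\tau_j^2\sin^2\theta_j\Big].$$
On $B_j$, we have $\theta_j\le11/L$ and $\zeta_j'(-8/L)^\top y\ge\sin(10/L)-1/L$. For large $L$ this gives $\tau_j\ge4/5$, and hence $h_j\ge c_1>0$ on $B_j$. On all of $\Omega$,
$$y_{q+1}+8/L\le\theta_j\le\pi/2+8/L,\qquad|h_j|\le C(L\theta_j)^{-q}.$$

For $t\ge1/L$, at most $C(Lt)^{q-1}$ indices satisfy $\theta_j\le t$. Summing over dyadic shells gives
$$\sum_{j:\theta_j\ge t}|h_j(y)|\le\frac{C}{Lt},\tag{10}$$
where $C$ and $c_1$ do not depend on $R$.

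Take $h=\sum_j\operatorname{sgn}(e_j)h_j$. By (10), $|h(y)|\le C/(1+Ly_{q+1})$, which proves the first two bounds in (9).

For $y\in B_i$ and $j\ne i$, we have $\theta_j\ge(R-11)/L$. Fix $R$ so large that (10) bounds the sum of these terms by $c_1/2$. Then $e_ih\ge c_1|e_i|/2$ on $B_i$. The images of the balls under nontrivial permutations stay a fixed distance from all the poles, so $|h|\le C/L$ on them. Consequently, for large $L$,
$$\langle g_e,h\rangle\ge\kappa\Big(\frac{c_1}2-\frac CL\Big)\sum_i|e_i|\int\varphi_i\,d\lambda\ge c\kappa NL^{-q}\ge c\kappa/L.$$
This completes (9). ∎

### S.5 Proofs of the lower bounds

Suppose $g_e=\sum_je_jw_j$ is admissible for all $e\in\{-1,1\}^N$, where the $w_j$ are orthogonal. Let $\bar P$ be the uniform mixture of the product laws $P_{g_e}^n$. Since $dP_g/dP_0=1+x_2g(y)$, independent sign vectors $e,e'$ give
$$1+\chi^2(\bar P,P_0^n)=E(1+\langle g_e,g_{e'}\rangle)^n\le\prod_j\cosh(n\|w_j\|^2)\le\exp\Big(\frac{n^2}2\sum_j\|w_j\|^4\Big).\tag{11}$$
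If a test rejects with probability at most $\alpha$ under $P_0$, the Cauchy–Schwarz inequality shows that its power is at most $\alpha+\chi^2(\bar P,P_0^n)^{1/2}$ at some $P_{g_e}$.

**Proof of Theorem 1(i) and Corollary 1.** For the functions of Lemma S.4, the exponent in (11) is at most
$$Ca^4n^2L^{-4\beta-q-\iota}.$$
Take $L=n^{2/(4\beta+q+\iota)}$, and take $a$ so small that $\chi^2\le\gamma^2$. Every alternative in the mixture has $\delta\ge car_n$. This proves Theorem 1(i), and Lemma S.3 gives the assertion about the subfamily.

For even $q$ and $\beta=0$, fix $n$, set $a=a_0$ and let $L\to\infty$. The divergence tends to zero while $\delta\ge ca_0$. This proves Corollary 1(i). Part (ii) is Theorem 1 with $\beta=0$. ∎

**Proof of Theorem 2.** Let $\mathcal Q$ consist of the laws $P_g$ that satisfy (A2). Fix $N$ and $a>0$. The base fit has positive rank, so there are $N+q+2$ predictor values with distinct fitted values $\omega_i$. Choose a unit tangent vector $\xi_i$ at each $\omega_i$, and put
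$$h_i(y)=\xi_i^\top\nabla_\omega d^2(\omega_i,y).$$
By (7), $h_i$ is analytic on $\mathbb S^q\setminus\{-\omega_i\}$ and has no limit at $-\omega_i$. Since $q\ge2$, the sphere minus finitely many points is connected. A linear relation among the $h_i$ on $\Omega$ would therefore extend to punctured neighborhoods of all the $-\omega_i$, and this forces every coefficient to vanish.

The span of the $h_i$ thus contains orthonormal functions $f_1,\dots,f_N$ orthogonal to $1,y_1,\dots,y_{q+1}$. Put
$$g_e=aN^{-1/4}n^{-1/2}\sum_je_jf_j,\qquad e\in\{-1,1\}^N.$$
For large $n$, the laws $P_{g_e}$ belong to $\mathcal Q$. By (11), $\chi^2\le\exp(a^4/2)-1$.

Let $P'$ be a null law at distance $\varepsilon\le\|g_e\|=aN^{1/4}n^{-1/2}$ from $P_{g_e}$. Expand $h=g_e/\|g_e\|$ in the $h_i$. Form $h'$ by replacing each $\omega_i$ with the base fit under $P'$ at the same predictor value. By Lemma S.3(a) and (b),
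$$\|h'-h\|_\infty\le C_N\varepsilon,\qquad E_{P'}\{z'(X)h'(Y)\}=0.$$
For large $n$, part (c) gives
$$\|g_e\|/2\le\langle g_e,h'\rangle\le C(2\varepsilon+C_N\varepsilon^2)\le3C\varepsilon,$$
with $C$ independent of $N$. Hence $\delta(P_{g_e})\ge caN^{1/4}n^{-1/2}$, with $c$ independent of $N$ and $a$.

Choose $N$ so that $caN^{1/4}\ge C_*$. The limit superior in the theorem is then at most $\alpha+\{\exp(a^4/2)-1\}^{1/2}$. Let $a\to0$. ∎

**Proof of Theorem 3.** Let $k=\lceil C_b\log n\rceil$. The polynomials of degree at most $k$ on $\mathbb S^q$ form a space of dimension $d_k\le Ck^q$. In Lemma S.4, take $a=a_0$ and $L\asymp k^{q/(q-\iota)}$, large enough that $N\ge2d_k$.

Consider the polytope of all $e\in[-1,1]^N$ for which $g_e$ is orthogonal to these polynomials. An extreme point has at most $d_k$ coordinates in $(-1,1)$, since otherwise it could be perturbed in both directions within the polytope. Choose such a point and set $P_n=P_{g_e}$. Lemma S.4 gives the stated bound on $\delta(P_n)$.

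The Taylor series of $\arccos^2t$ at $t=1$ has radius of convergence $2$. On $[0,1]$, its remainder after degree $k$ and the derivative of that remainder are $O((2/3)^k)$. By orthogonality, only the remainder contributes to $G$. Thus $\|G\|_{C^1(\Omega)}\le n^{-b}/2$ when $C_b$ is large. By (1), $D_{2|1}(P_n)\le2\|G\|_\infty\le n^{-b}$.

It remains to analyze the test. The functions $d^2(\cdot,y)$ are uniformly bounded in a Hilbert Sobolev space on $S$ whose order is high enough for it to embed in $C^1$. By the variance identity for Hilbert space averages, the sample means of $d^2(\cdot,Y)$ and $Xd^2(\cdot,Y)$ have $C^1$ error $O_P(n^{-1/2})$ under $P_n$. Hence, uniformly in $x$, both $M_n(\cdot,x)$ and $M_n^{(0)}(\cdot,x_1)$ are within some $\eta_n=O_P(n^{-1/2})$ of $M^{(0)}(\cdot,x_1)$ in $C^1$.

By quadratic growth, both sample fits are within $C\eta_n$ of $m_\oplus^{(0)}(x_1)$. The base fit minimizes $M_n^{(0)}$, and $M_n-M_n^{(0)}$ is $C\eta_n$-Lipschitz. Therefore
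$$0\le M_n(\hat m_\oplus^{(0)}(x_1),x)-M_n(\hat m_\oplus(x),x)\le C\eta_n^2,$$
and $\hat D_n=O_P(1/n)$. The objective (6) is bounded below by a positive constant, so $\hat\sigma_P$ is bounded away from zero with probability tending to one. Thus $n^{1/2}\hat D_n/\hat\sigma_P\to0$ in probability. The $K$ scores converge jointly to independent standard normals, and their Cauchy combination converges to a standard Cauchy variable. The rejection probability tends to $\alpha$. ∎
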